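\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{col}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}

\begin{document}

\title{A naive estimator of mean squared error for EBLUP\\ that remains valid without the linking model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The naive estimator of the mean squared error (MSE) of an empirical best linear unbiased predictor (EBLUP) treats the estimated model variance as known. Hirose (2016) showed that an adjusted likelihood makes it second-order unbiased when the Fay--Herriot model is correct. We obtain a guarantee that requires neither the linking model nor a large number of areas. For normal sampling errors with unequal variances, we construct strictly positive variance estimators for which a prescribed weighted total of the naive estimates never underestimates, in expectation, the corresponding total of the true MSEs. This holds at every fixed vector of area means. The only bias is a boundary term, which is exponentially small when the area means stay away from the regression surface. The construction works under a trace condition, and we prove that this condition is necessary for a common variance estimator of at most quadratic growth. For the weights associated with residual maximum likelihood (REML), it reads $m>p+4$. When the linking model does hold, the same naive estimator is second-order unbiased in every area, and for the REML weights there is no second-order loss of efficiency. The finite-sample guarantee extends to unit-level models with unknown error variance. The variance estimator is obtained from a scalar conservation law.
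\end{abstract}

{\bf Keywords}: Adjusted maximum-likelihood method; Conservation law; Design-based mean squared error; Fay--Herriot model; Model misspecification; Stein's identity.

\section{Introduction}

Small-area estimates are usually computed as EBLUPs under a linear mixed model, and are published with an estimate of their MSE. The simplest such estimate is the \emph{naive} one, which inserts the estimated model variance into the MSE of the best linear unbiased predictor (BLUP). It is positive and never exceeds the sampling variance, but it omits the cost of estimating the model variance (Kackar and Harville, 1984). Corrections that reduce the bias to $o(m^{-1})$, where $m$ is the number of areas, were given by Prasad and Rao (1990), Datta and Lahiri (2000) and Yoshimori and Lahiri (2014), among others. Hirose (2016) found that the correction can be moved entirely into the variance estimator, so that the naive formula itself becomes second-order unbiased. Hirose and Lahiri (2018) developed a related adjustment.

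These results are asymptotic, and they average over area means drawn from the linking model. Statistical agencies also want to know the error for the population at hand, whether or not that model describes it. Stein's (1981) identity gives an unbiased estimate of this design-based MSE (Rivest and Belmonte, 2000), but its area-level values are unstable and can be negative. Rao, Rubin-Bleuer and Estevao (2018) therefore combine it with a model-based estimate, at the price of design bias. Other work establishes asymptotic robustness to non-normal random effects (Lahiri and Rao, 1995; Chen, Lahiri and Rao, 2025), or treats a misspecified mean function (Jiang, Nguyen and Rao, 2011; Liu, Ma and Jiang, 2022). Rao and Rao (2026) review this literature.

This raises a stronger form of Hirose's question. Can the variance estimator be chosen so that the naive model-based formula is also correct for the design-based MSE, in finite samples and whatever the area means are? For a single area this is impossible. We show that it is possible for weighted totals over areas, apart from a nonnegative boundary term, and we find the sharp condition. Area-level second-order unbiasedness under the model is retained.

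Several earlier ideas are close to ours. Our validity requirement is the frequentist validity of a reported loss studied by Lu and Berger (1989). For equal variances, they verified it for the posterior expected loss of a generalized Bayes estimator; see also Fourdrinier and Wells (2012). Approximate agreement between average plug-in posterior variance and average squared error underlies Wahba's (1983) intervals for smoothing splines. Our trace condition resembles Bock's (1975) condition for minimaxity, with $4$ in place of $2$, and dimension five appears in a different loss estimation problem in Johnstone (1988). To our knowledge, finite-sample validity of the plug-in formula in unbalanced models, its threshold, and the construction by a conservation law are new.

Section 2 states the problem. Section 3 gives the finite-sample theorem and its converse. Section 4 presents the estimator that is also second-order unbiased in each area. Section 5 treats unit-level models and Section 6 gives examples. Conditions and proofs are in the appendix.

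\section{The uncertainty of EBLUP when the linking model may fail}

The model of Fay and Herriot (1979) is, for $i=1,\dots,m$,
\begin{align}
\text{Level 1: }&\ y_i\mid\theta_i\stackrel{ind}{\sim}N(\theta_i,D_i);\notag\\
\text{Level 2: }&\ \theta_i\stackrel{ind}{\sim}N(x_i'\beta,A).\label{FH}
\end{align}
The $D_i>0$ are known, and $X=(x_1,\dots,x_m)'$ has rank $p<m$. Put $D=\diag(D_i)$, $V=AI+D$ and $Q=I-X(X'X)^{-1}X'$. The residual vector $z=Qy$ lies in the range $\cE$ of $Q$, which has dimension $n=m-p$. Gradients and integrals in $z$ are taken within $\cE$. If the columns of $H$ form an orthonormal basis of $\cE$, then
\[
P(A)=V^{-1}-V^{-1}X(X'V^{-1}X)^{-1}X'V^{-1}=H(AI+H'DH)^{-1}H'.
\]
In particular $\partial P/\partial A=-P^2$ and $PVP=P$. The BLUP and its MSE under (\ref{FH}) are
\[
\hat\theta_i(A)=y_i-D_i\{P(A)z\}_i,\qquad
M_i(A)=g_{1i}(A)+g_{2i}(A)=D_i-D_i^2P_{ii}(A),
\]
where $g_{1i}=AD_i/(A+D_i)$ and $g_{2i}=D_i^2(A+D_i)^{-2}x_i'(X'V^{-1}X)^{-1}x_i$. Given an estimator $\hat A_i=\hat A_i(z)$, the EBLUP is $\hat\theta_i(\hat A_i)$ and its naive MSE estimator is $M_i(\hat A_i)$. The same $\hat A_i$ is used in both.

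Hirose (2016) maximizes $(A+D_i)^2L_{RE}(A)$, where $L_{RE}$ is the residual likelihood, after including a further factor that keeps the maximizer positive. The resulting naive estimator has bias $o(m^{-1})$ under (\ref{FH}).

From now on, Level 2 serves only to motivate these formulas, unless we say otherwise. Write $E_\theta$ for expectation under Level 1 at a fixed $\theta\in\mathbb R^m$; this is what we mean by design-based. Fix weights $w_i\ge0$. For example, $w_i=1$ gives the total MSE, and $w_i=1/D_i$ gives the total of the MSEs relative to the direct estimators. The design bias of the weighted naive total is
\[
\cB(\theta)=\sum_{i=1}^m w_i\,E_\theta\Big[M_i(\hat A_i)-\{\hat\theta_i(\hat A_i)-\theta_i\}^2\Big].
\]
We call the naive estimator \emph{valid} if $\cB(\theta)\ge0$ for every $\theta\in\mathbb R^m$. A valid estimator remains conservative after averaging over any distribution of $\theta$. This covers omitted covariates, outliers, and non-normal, heteroscedastic or dependent random effects.

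Some aggregation over areas is unavoidable. If only $w_i$ is positive and $Q_{ii}>0$, then $M_i<D_i$, so validity would contradict the admissibility of $y_i$ as an estimator of $\theta_i$.

\section{General equation for achieving validity and strict positivity}

To treat common and area-specific variance estimators together, we write
\[
\hat A_i=\psi_i(a(z)),
\]
where $a(z)\ge0$ is a single statistic and the \emph{links} $\psi_i$ are known positive functions satisfying Condition A1. The \emph{common link} is $\psi_i(a)=a+\varepsilon$ for an arbitrary $\varepsilon>0$.

Let $R(a)$ be the matrix whose $i$th row is the $i$th row of $P(\psi_i(a))$, so that $RQ=R$. Put $k_i=w_iD_i^2$, $K=\diag(k_i)$, and
\begin{gather*}
T(a)=\tr\{KR(a)\},\qquad q(z,a)=|K^{1/2}R(a)z|^2,\\
F(z,a)=2QKR(a)z,\qquad g=T+q,\qquad S=T-q.
\end{gather*}
At fixed $a$ we have $\dv_zF-g=S$. A subscript $a$ will denote a partial derivative.

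The vector of EBLUPs is $y-DRz$, and the naive total is $\sum_i w_iD_i-T$. Expanding the squared error gives
\[
\cB(\theta)=E_\theta\{2(y-\theta)'D^{-1}KRz-g\}.
\]
Let $f_\theta(z)=f_0(z-Q\theta)$ be the density of $z$. For any Borel function $h$ of polynomial growth, $E_\theta\{D_i^{-1}(y_i-\theta_i)h(z)\}=\partial E_\theta h(z)/\partial\theta_i$. Hence, for every Borel statistic $a(z)\geq0$,
\begin{equation}\label{bias}
\cB(\theta)=-\int_{\cE}\big\{F(z,a(z))\cdot\nabla f_\theta(z)+g(z,a(z))f_\theta(z)\big\}\,dz .
\end{equation}
If $a$ is locally Lipschitz with a gradient of polynomial growth, this equals $E_\theta\,\cN a$, where
\begin{equation}\label{pde}
\cN a=\dv\{F(z,a(z))\}-g(z,a(z))=S(z,a)+F_a(z,a)\cdot\nabla a .
\end{equation}
Thus $\cN a$ is the naive total minus Stein's unbiased risk estimate, and we wish to solve $\cN a=0$ subject to $a\ge0$. For $w_i=D_i^{-2}$ and the common link, the equation becomes
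\[
\frac{\partial\log L_{RE}}{\partial A}(\hat A)+z'P(\hat A)^2\,\nabla\hat A=0 .
\]
This is an adjusted REML equation whose adjustment involves the gradient of the estimator itself. It is a stationary scalar conservation law, and solutions of such equations can have jumps. By (\ref{bias}), jumps do no harm as long as the equation holds in the weak sense.

Define
\[
\tau=\tr(QKQ),\qquad \lambda=\lambda_{\max}(QKQ).
\]

\begin{thm}\label{th1}
Suppose that the links satisfy Condition A1 and that
\begin{equation}\label{cond}
\tau>4\lambda .
\end{equation}
Then there are a constant $L$ and an even Borel statistic $\hat a$, with $0\le\hat a(z)\le L(1+|z|^2/m)$, for which $\hat A_i=\psi_i(\hat a)$ has the following properties.
\begin{description}
\item[(i)] $\hat A_i>0$ and $0<M_i(\hat A_i)\le D_i$ for all $i$ and all data.
\item[(ii)] For every $\theta\in\mathbb R^m$,
\[
0\le\cB(\theta)\le E_\theta\big[S(z,0)^+\,1\{\hat a=0\}\big].
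\]
\item[(iii)] For every $\theta\in\mathbb R^m$, $\ \sum_iw_iE_\theta\{\hat\theta_i(\hat A_i)-\theta_i\}^2<\sum_iw_iD_i$.
\item[(iv)] If $\tilde a\ge0$ is twice continuously differentiable and $\cN\tilde a\ge0$, then $\hat a\le\tilde a$ everywhere.
\end{description}
\end{thm}

The theorem assumes nothing about $m$, $X$ or the $D_i$ beyond (\ref{cond}). Part (ii) says that the naive total is design-unbiased except for a nonnegative contribution from the event that the estimate is at its floor. Part (iv) shows that validity is not obtained by needless inflation: no smooth rule whose naive total is at least Stein's estimate can use a smaller statistic at any data point. Part (i) is immediate from the definitions, and (iii) follows from (ii) because $T>0$. The construction and the proofs of (ii) and (iv) are in the appendix.

The next result shows that condition (\ref{cond}) is sharp. Its growth restriction holds for the usual likelihood and moment estimators, and it excludes the trivial choice $\hat A=\infty$, which returns the direct estimator.

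\begin{thm}\label{th2}
Let all weights be positive. There is a common Borel estimator $\hat A(z)\ge0$, with $\sup_z\hat A(z)/(1+|z|^2)<\infty$, whose naive MSE estimator is valid if and only if $\tau>4\lambda$.
\end{thm}

\begin{col}
For $w_i=D_i^{-2}$, and in particular for the total MSE in the balanced case, such an estimator exists if and only if $m>p+4$.
\end{col}

Indeed, $K$ is then a multiple of $I$. Hirose (2016) obtained $m>p+4$ as a sufficient condition for the adjusted likelihood to have a maximum. The corollary shows that it is the exact threshold for validity, for every choice of sampling variances.

Theorem \ref{th1} also applies to small groups of areas. If $w_i=D_i^{-2}$ on a set $\mathcal I$ and $w_i=0$ elsewhere, then (\ref{cond}) holds as soon as $\sum_{i\in\mathcal I}Q_{ii}>4$. With one statistic for each group, we obtain validity simultaneously in all groups of any partition that meets this condition.

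\section{Valid and second-order unbiased naive MSE estimator}

We now choose the links so as to retain the area-level property of Hirose (2016). Put
\begin{equation}\label{link}
\psi_i(a)=a+\frac{2v(a)}{a+D_i},\qquad
v(a)=\frac{2\sum_jk_j^2(a+D_j)^{-2}}{\{\sum_jk_j(a+D_j)^{-2}\}^2}.
\end{equation}
For $w_i=D_i^{-2}$ we have $v(A)=2/\tr(V^{-2})$, and the shift in (\ref{link}) is the leading bias of Hirose's estimator. These links satisfy A1 and, under the regularity conditions, A2. The common link with $\varepsilon=O(m^{-1})$ also satisfies both.

\begin{thm}\label{th3}
Assume the regularity conditions and Conditions A1--A2. Then (\ref{cond}) holds for large $m$, and the statistic $\hat a$ constructed for Theorem \ref{th1} has the following properties.
\begin{description}
\item[(i)] There are constants $c,C>0$ such that, for all large $m$ and every $\theta\in\mathbb R^m$,
\[
0\le\frac{\cB(\theta)}{m}\le\frac{C}{\sqrt m}\exp\Big(-\frac{c\,|Q\theta|^4}{m+|Q\theta|^2}\Big).
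\]
\item[(ii)] Fix $\gamma>0$. Suppose that $|z|^2\le m/\gamma$ and that, for some $a_0\ge\gamma$,
\begin{equation}\label{root}
\frac{S(z,a)}{a-a_0}\ge\frac{\gamma m}{(1+a)^2}\qquad\text{for all }a\ge0,\ a\ne a_0 .
\end{equation}
Then, uniformly in such $z$,
\begin{equation}\label{formula}
\hat a(z)=a_0+\frac{F_a\cdot\nabla_zS}{S_a^2}\Big|_{(z,a_0)}+O(m^{-2}),
\end{equation}
and the middle term is $O(m^{-1})$.
\item[(iii)] Suppose that (\ref{FH}) holds with a fixed $A>0$, and use the links (\ref{link}). Then, uniformly in $i$ and $\beta$,
\begin{align*}
MSE_i\equiv E\{\hat\theta_i(\hat A_i)-\theta_i\}^2&=g_{1i}(A)+g_{2i}(A)+\frac{D_i^2\,v(A)}{(A+D_i)^3}+O(m^{-3/2}),\\
E\{M_i(\hat A_i)\}&=MSE_i+O(m^{-3/2}).
\end{align*}
\end{description}
\end{thm}

By (i), the design bias is exponentially small in $m$ whenever $|Q\theta|^2/m$ is bounded away from zero. Part (ii) makes no distributional assumption. It says that when the scalar equation $S(z,a)=0$ has a single well-separated root, $\hat a$ can be computed to within $O(m^{-2})$ by one explicit correction of that root.

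For $w_i=D_i^{-2}$, the third term of $MSE_i$ is $g_{3i}(A)=2D_i^2/\{(A+D_i)^3\tr(V^{-2})\}$, the same as for REML. The estimator then has all three properties obtained by Hirose (2016): strict positivity, second-order unbiasedness in each area, and the second-order MSE of REML. In addition, it has the finite-sample guarantees of Theorem \ref{th1}, which do not use Level 2.

\section{Unit-level models with unknown error variance}

In this section the notation is redefined for the model
\[
Y=\mu+e,\qquad \mu=X\beta+Zu,\qquad e\sim N(0,\sigma^2I_N).
\]
The assumption $u\sim N(0,\sigma_u^2I)$ is only a working model. The target is $\vartheta=G\mu$ for a known matrix $G$, into which any weights are absorbed. This includes the area means of the nested error regression model (Battese, Harter and Fuller, 1988) whenever they are estimable with $u$ fixed.

Let $\Pi_1$ be the orthogonal projection on the column space of $(X,Z)$. Let $\cE$ be the orthogonal complement of the columns of $X$ within that space, with projection $\Pi$ and dimension $n\geq1$. Put
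\[
\nu=N-\operatorname{rank}(X,Z),\qquad \hat\sigma^2=|Y-\Pi_1Y|^2/\nu,\qquad x=\Pi Y/\hat\sigma .
\]
On $\cE$ define $\Gamma=\Pi ZZ'\Pi$, which is positive definite, and $K=\Pi G'G\Pi$. Fix $\varepsilon>0$ and let $R(a)=\{I+(a+\varepsilon)\Gamma\}^{-1}$ on $\cE$, extended by zero. When $\sigma_u^2/\sigma^2$ is estimated by $\hat a+\varepsilon$, the EBLUP and its naive total MSE estimator are
\[
\hat\vartheta=G\{\Pi_1-R(\hat a)\}Y,\qquad \hat M=\hat\sigma^2\tr[G\{\Pi_1-R(\hat a)\}G'].
\]
Define $T$ and $q$ from $K$ and $R$ as in Section 3. Let $\tau$ and $\lambda$ be the trace and the largest eigenvalue of $K\Gamma^{-1}$.

\begin{thm}\label{th4}
If $\nu>2$ and $(1-2/\nu)\tau>4\lambda$, there is a Borel statistic $\hat a(x)$, with $0\le\hat a(x)\le C(1+|x|^2)$, such that for all fixed $\beta$, $u$ and $\sigma>0$,
\[
0\le E\big(\hat M-|\hat\vartheta-\vartheta|^2\big)\le\sigma^2E\Big[\big\{T(0)-(1-2/\nu)\,q(x,0)\big\}^+1\{\hat a=0\}\Big].
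\]
\end{thm}

\section{Examples}

We return to the area-level model, with $w_i=1$.

\paragraph{The balanced case.} Let every sampling variance equal $d$, and let $n>4$. The maximizer of $(A+d)^2L_{RE}(A)$ over $A\ge\varepsilon$ is
\[
\hat A=\max\{\varepsilon,\ |z|^2/(n-4)-d\}.
\]
With $b=1/(\hat A+d)$, expression (\ref{pde}) equals $d^2b\,(n-b|z|^2-2b\,z\cdot\nabla\hat A)$. Where $\hat A>\varepsilon$, the last factor is $n-(n-4)-4=0$. On the truncation set it is at least $4$. So in the balanced case Hirose's adjustment solves our equation exactly, and the upper bound in Theorem \ref{th1}(ii) is attained.

The boundary term cannot be removed here by another common estimator $0\le\hat A<\infty$. Suppose that $\cB\equiv0$. Gaussian convolution is injective on tempered distributions, so (\ref{bias}) gives $2\dv(bz)=nb+b^2|z|^2$ weakly. Let $\Phi(r)$ be $r^n$ times the average of $b$ over $|z|=r$. Since $b\le1/d$, we get $2\,d\Phi/dr\le(n/r+r/d)\Phi$. Thus $r^{-n/2}e^{-r^2/(4d)}\Phi(r)$ is nonincreasing. It tends to zero as $r\to0$, which contradicts $b>0$.

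\paragraph{An unbalanced case.} Take $x_i=1$. Let half of the areas have $D_i=1$ and $\theta_i=0$. Let the others have $D_i=3$ and $\theta_i=\pm\sqrt5$, with the two signs equally frequent. As $m\to\infty$, the REML equation tends to
\[
\frac{A}{(A+1)^2}=\frac{5-A}{(A+3)^2},
\]
whose only positive root is $A=1$. Hirose's estimator has the same limit. For either estimator, the average reported MSE tends to $5/8$, with or without a second-order correction, while the true average MSE tends to $13/8$.

By (\ref{formula}), our estimator tends to the positive root of $a/(a+1)^2=9(5-a)/(a+3)^2$, which is about $4.1$. Its reported and true average MSEs have the same limit, about $1.27$.

\section{Conclusion}

A suitable variance estimator makes the weighted total of the naive model-based MSE estimates a valid estimate of the design-based total, in finite samples and for arbitrary area means. The condition $\tau>4\lambda$ is sharp, and second-order unbiasedness in each area is retained when the linking model holds.

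The guarantee concerns weights chosen in advance, and it uses the normality of the sampling errors. In unbalanced designs the estimator is defined by a limit. Formula (\ref{formula}) approximates it to within $O(m^{-2})$, but we do not claim the exact inequality of Theorem \ref{th1}(ii) for that approximation.

\appendix

\section{Conditions}

\subsection*{Regularity conditions}
These are used only in Theorem \ref{th3}.
\begin{description}
\item[R1] $p$ is fixed and $\max_ix_i'(X'X)^{-1}x_i=O(m^{-1})$.
\item[R2] All $D_i$ and $w_i$ lie in a fixed compact subinterval of $(0,\infty)$.
\end{description}

\subsection*{Conditions on the links}
\begin{description}
\item[A1] Each $\psi_i$ is a rational function, finite and positive on $[0,\infty)$. As $a\to\infty$, $\psi_i(a)/a$ tends to a limit $\kappa\in(0,\infty)$ that does not depend on $i$.
\item[A2] For $j=0,1,2$, $\ |\partial_a^j\{\psi_i(a)-a\}|\le Cm^{-1}(1+a)^{1-j}$, uniformly in $i$, $m$ and $a\ge0$.
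\end{description}

\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the operator norm.

\subsection{An existence and comparison lemma}

We use the following classical result on vanishing viscosity (Kruzhkov, 1970, Section 4).

\medskip\noindent
{\bf Fact.} \emph{Let $\Phi(z,u)\in\mathbb R^n$ and $\Psi(z,u)\in\mathbb R$ be smooth on $\mathbb R^n\times\mathbb R$, and bounded together with each of their derivatives. For $\epsilon>0$, the problem
\[
u_t+\dv\{\Phi(z,u)\}+\Psi(z,u)=\epsilon\Delta u,\qquad u(0,\cdot)=0,
\]
has a unique classical solution that is bounded, with bounded gradient, on each finite time interval. As $\epsilon\to0$, these solutions are relatively compact in $L^1_{loc}([0,\infty)\times\mathbb R^n)$.}
\medskip

The constraint $a\ge0$ will be imposed by penalization, a standard device for obstacle problems; see L\'evi (2001) for conservation laws.

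\begin{lem}\label{lem}
Let $F(z,a)\in\cE$ and $g(z,a)\in\mathbb R$ be smooth on $\cE\times\mathbb R$, with all derivatives of polynomial growth. Put $S=\dv_zF-g$ and define $\cN$ by (\ref{pde}). Suppose that a polynomial $\bar a\ge1$ satisfies $\cN\bar a\ge0$. Then there is a Borel function $\hat a$, with $0\le\hat a\le\bar a$, that has the following properties. In (c) and (d), $U$ is a closed ball and $\phi$ is smooth.
\begin{description}
\item[(a)] For every nonnegative $\varphi\in C_c^\infty(\cE)$,
\[
0\le-\int\{F(z,\hat a)\cdot\nabla\varphi+g(z,\hat a)\varphi\}\,dz\le\int_{\{\hat a=0\}}S(z,0)^+\varphi\,dz .
\]
\item[(b)] If $\tilde a\in C^2(\cE)$, $\tilde a\ge0$ and $\cN\tilde a\ge0$, then $\hat a\le\tilde a$.
\item[(c)] If $\phi>0$ on $U$, $\phi>\bar a$ on $\partial U$, and $\cN\phi>0$ on $U\cap\{\phi\le\bar a\}$, then $\hat a\le\phi$ on $U$.
\item[(d)] If $\phi<0$ on $\partial U$, and $S(z,\xi)+F_a(z,\xi)\cdot\nabla\phi(z)<0$ whenever $z\in U$ and $0\le\xi\le\phi(z)$, then $\hat a\ge\phi$ on $U$.
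\end{description}
If $F$ is odd in $z$, and $g$ and $\bar a$ are even, then $\hat a$ is even.
\end{lem}

\begin{proof}
\emph{Step 1: construction.} Let $\chi(z)=e^{-|z|^2}$ and write
\[
\cH u=\chi\,\cN(\bar au)=\mathbf c(z,u)\cdot\nabla u+d(z,u),
\]
where $\mathbf c=\chi\bar aF_a(z,\bar au)$ and $d=\chi\{S(z,\bar au)+uF_a(z,\bar au)\cdot\nabla\bar a\}$. Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For integers $k\ge1$, put
\[
\rho_k(z)=\tfrac12\big\{S(z,0)+\sqrt{S(z,0)^2+k^{-2}}\big\},\qquad \pi_k(z,u)=\chi\,\zeta(k\bar au)\,\rho_k .
\]
Then $\rho_k\downarrow S(z,0)^+$. Consider the problem
\begin{equation}\label{visc}
u_t+\cH u=\pi_k(z,u)+\epsilon\Delta u,\qquad u(0,\cdot)=0 .
\end{equation}
It has the form in the Fact, with
\[
\Phi=\chi F(z,\bar au),\qquad \Psi=-\nabla\chi\cdot F(z,\bar au)-\chi g(z,\bar au)-\pi_k .
\]
Multiply $\Phi$ and $\Psi$ by a smooth compactly supported function of $u$ that equals one on $[-1,2]$. Because of the factor $\chi$, all their derivatives are then bounded. Let $u_k^\epsilon$ be the solution.

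The constant $0$ is a subsolution, since $\cH0=\chi S(z,0)\le\pi_k(z,0)$. The constant $1$ is a supersolution, since $\cH1=\chi\cN\bar a\ge0=\pi_k(z,1)$. The parabolic comparison principle gives $0\le u_k^\epsilon\le1$, so the cutoff has no effect. Comparing $u_k^\epsilon(t+h,\cdot)$ with $u_k^\epsilon(t,\cdot)$ shows that $u_k^\epsilon$ is nondecreasing in $t$. It is nonincreasing in $k$, because $\pi_k$ is.

By the Fact and a diagonal argument, choose $\epsilon_j\to0$ such that $u_k^{\epsilon_j}$ converges almost everywhere for every $k$. Define, at every point,
\[
u_k=\limsup_ju_k^{\epsilon_j},\qquad u=\lim_ku_k,\qquad \hat a(z)=\bar a(z)\lim_{t\to\infty}u(t,z).
\]
The last two limits are monotone. The assertion about evenness follows from uniqueness in (\ref{visc}).

\emph{Step 2: proof of (a).} Take $0\le\alpha\in C_c^\infty(0,1)$ with $\int\alpha=1$, and put $\alpha_s(t)=\alpha(t-s)$ for $s\geq0$. Multiply (\ref{visc}) by $\alpha_s\varphi/\chi$, integrate by parts, and let $j\to\infty$. This gives
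\[
-\iint u_k\,\dot\alpha_s\frac{\varphi}{\chi}-\iint\alpha_s\{F(z,\bar au_k)\cdot\nabla\varphi+g(z,\bar au_k)\varphi\}
=\iint\alpha_s\varphi\,\zeta(k\bar au_k)\rho_k .
\]
Let $k\to\infty$. The left side converges by dominated convergence. The right side is nonnegative, and since $u_k\ge u$, its limit is at most $\iint\alpha_s\varphi\,S(z,0)^+1\{u=0\}$. Now let $s\to\infty$. The first term on the left vanishes because $\int\dot\alpha=0$. Also $1\{u(t,z)=0\}\downarrow1\{\hat a(z)=0\}$ as $t\to\infty$. This proves (a).

\emph{Step 3: comparison.} Let $\omega$ be a $C^2$ function on $[0,t_1]\times U$. We claim the following.
\begin{description}
\item[(C+)] If $\omega>0$ everywhere, $\omega>1$ on $[0,t_1]\times\partial U$, and $\omega_t+\cH\omega>0$ on $\{\omega\le1\}$, then $u\le\omega$.
\item[(C--)] If $\omega<0$ at $t=0$ and on $[0,t_1]\times\partial U$, and $\omega_t+\cH\omega<0$ on $\{0\le\omega\le1\}$, then $u\ge\omega$.
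\end{description}
For (C+), take $k\ge1/\min\omega$, and suppose that $u_k^\epsilon$ meets $\omega$. A first contact occurs at a positive time and at an interior point of $U$. At that point $\pi_k=0$, the gradients agree, $\partial_tu_k^\epsilon\ge\omega_t$ and $\Delta u_k^\epsilon\le\Delta\omega$. Hence $\omega_t+\cH\omega\le\epsilon\Delta\omega$ there. By compactness this is impossible for small $\epsilon$, and (C+) follows on taking limits. For (C--), a first contact gives $\omega_t+\cH\omega\ge\pi_k+\epsilon\Delta\omega\ge\epsilon\Delta\omega$, which is again impossible for small $\epsilon$.

Part (c) is (C+) with $\omega=\phi/\bar a$ and arbitrary $t_1$. For (d), choose $\ell>\max_U\phi^+$ and put $\omega=\{\phi-\ell(1-t/t_1)\}/\bar a$. On $\{0\le\omega\le1\}$, the hypothesis and compactness bound $\cH\omega$ above by a negative constant that does not depend on $t_1$. Since $\omega_t\le\ell/t_1$, (C--) applies for large $t_1$. It gives $\hat a\ge\bar au(t_1,\cdot)\ge\phi$.

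\emph{Step 4: proof of (b).} Fix $t_1$ and $z_1$, and put $\tilde u=\tilde a/\bar a$. Let $c_0=\sup_{\cE\times[0,1]}|\mathbf c|$, $r>|z_1|+c_0t_1$ and $U=\{|z|\le r+1\}$. Let $\Lambda$ exceed the Lipschitz constant of $u\mapsto\mathbf c(z,u)\cdot\nabla\tilde u(z)+d(z,u)$ on $[0,1]$, uniformly in $z\in U$. For $\delta>0$, put
\[
\omega=\tilde u+e^{\Lambda t}\big\{\delta+(|z|+c_0t-r)_+^3\big\}.
\]
Then $\omega>0$, and $\omega>1$ on $\partial U$. The derivatives of the cubic term contribute a nonnegative amount to $\omega_t+\mathbf c\cdot\nabla\omega$, because $|\mathbf c|\le c_0$. The choice of $\Lambda$ therefore gives $\omega_t+\cH\omega>\cH\tilde u\ge0$ on $\{\omega\le1\}$. By (C+), $u(t_1,z_1)\le\tilde u(z_1)+\delta e^{\Lambda t_1}$. Let $\delta\to0$ and then $t_1\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

By A1, $R$ is rational and has no pole on $[0,\infty)$. As $a\to\infty$,
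\[
\kappa aR(a)\to Q,\qquad \kappa a^2R_a(a)\to-Q .
\]
Extend $R$ to a smooth function on $\mathbb R$ with bounded derivatives. Then $F$ and $g$ have the smoothness and growth required in Lemma \ref{lem}.

Take $\bar a=L(1+|z|^2/m)$, so that $\bar a\ge L$ and $L|z|^2/m\le\bar a$. As $L\to\infty$, uniformly in $z$,
\begin{gather*}
\kappa\bar a\,T(\bar a)=\tau+o(1),\qquad \bar a\,q(z,\bar a)=O(|z|^2/\bar a)=o(1),\\
\kappa\bar a\,F_a(z,\bar a)\cdot\nabla\bar a=-\frac{4L}{m\bar a}\{z'Kz+o(1)|z|^2\}\ge-4\lambda-o(1).
\end{gather*}
Thus $\kappa\bar a\,\cN\bar a\ge\tau-4\lambda-o(1)$, which is positive for large $L$. Let $L$ be the least positive integer for which $\cN\bar a\ge0$, and let $\hat a$ be given by Lemma \ref{lem}.

Since $R$ is bounded, $F(z,\hat a)=O(|z|)$ and $g(z,\hat a)=O(1+|z|^2)$. By a cutoff and dominated convergence, Lemma \ref{lem}(a) extends to $\varphi=f_\theta$. Together with (\ref{bias}), this proves (ii). Part (iv) is Lemma \ref{lem}(b). \qed

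\subsection{Proof of Theorem \ref{th2}}

Sufficiency is Theorem \ref{th1} with the common link. For necessity we use a blow-up argument with Gaussian test functions, in the manner of Fujita (1966). The design is fixed, and constants may depend on it.

Suppose that $\tau\le4\lambda$ and that $\hat A$ is valid and has at most quadratic growth. Put $b=1/(1+\hat A)\in(0,1]$. Let $\tilde K$ be the restriction of $QKQ$ to $\cE$, which is positive definite. Since $\|P(\hat A)-bQ\|\le Cb^2$ and $P(\hat A)\succeq cbQ$,
\begin{equation}\label{Fg}
|F-2b\tilde Kz|\le Cb^2|z|,\qquad g\ge\tau b-Cb^2+cb^2|z|^2 .
\end{equation}
Let $\mathbf e$ be a unit eigenvector of $\tilde K$ for $\lambda$, let $s^2=\max_iD_i$, and let $\xi$ be standard normal on $\cE$. For $\rho\ge1$ and $t\ge0$, let $p_t$ be the density of
\[
Z_t=\exp(2t\tilde K)(\rho\mathbf e+s\xi).
\]
The covariance of $Z_t$ dominates $QDQ$, so $p_t$ is a Gaussian mixture of the densities $f_\theta$. Validity and (\ref{bias}) give
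\[
-\int(F\cdot\nabla p_t+gp_t)\ge0 .
\]
Moreover, $\partial_tp_t=-2\tau p_t-2\tilde Kz\cdot\nabla p_t$ and $|\nabla\log p_t(Z_t)|\le|\xi|/s$. With $h(t)=E\,b(Z_t)$, it follows from (\ref{Fg}) that
\begin{equation}\label{ode}
\dot h+\tau h\ge E\big[b(Z_t)^2\{c|Z_t|^2-C-C|Z_t||\xi|\}\big].
\end{equation}

On the event $|\xi|\le\sqrt\rho$ we have $|Z_t|\ge\rho e^{2\lambda t}/2$ for large $\rho$. The expression in braces is then at least $c_1\rho^2e^{4\lambda t}$, where $c_1>0$ depends only on the design. Fix $t_1$. Uniformly in $t\le t_1$, the probability of the complementary event and its contribution to (\ref{ode}) tend to zero faster than any power of $1/\rho$. Since $Eb^2\ge h^2$, the function $W(t)=\rho^2e^{\tau t}h(t)$ satisfies
\[
\dot W\ge c_1e^{(4\lambda-\tau)t}W^2-o(1)\ge c_1W^2-o(1)\quad\text{on }[0,t_1],\text{ as }\rho\to\infty .
\]
Jensen's inequality and the growth bound give $W(0)\ge\rho^2/E\{1+\hat A(Z_0)\}\ge c_2>0$, with $c_2$ independent of $\rho$.

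Choose $t_1>2/(c_1c_2)$, and then choose $\rho$ so large that the $o(1)$ term is less than $c_1c_2^2/2$. Then $W$ is increasing and $\dot W\ge c_1W^2/2$. Hence $1/W(t_1)\le1/c_2-c_1t_1/2<0$, a contradiction. \qed

\subsection{Proof of Theorem \ref{th3}}

Throughout, $m$ is large and constants do not depend on it. By R1--R2, $\tau\ge cm$ and $\lambda\le C$, so (\ref{cond}) holds. Also $cQ\preceq(1+a)P(a)\preceq CQ$.

Let $\Omega=\diag\{\psi_i(a)-a\}$. The resolvent identity, applied row by row, gives $R+\Omega RP=P$. Hence $\Xi=R-P$ solves $\Xi+\Omega\Xi P=-\Omega P^2$, where $\|\Omega\|\,\|P\|\le C/m$. Differentiating this equation twice and using A2, we get
\begin{equation}\label{RP}
\|\partial_a^j(R-P)\|\le Cm^{-1}(1+a)^{-1-j},\qquad j=0,1,2 .
\end{equation}
In particular,
\begin{equation}\label{bounds}
T\ge\frac{cm}{1+a},\qquad q\le\frac{C|z|^2}{(1+a)^2},\qquad |F_a|\le\frac{C|z|}{(1+a)^2}.
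\end{equation}
For $\bar a=L(1+|z|^2/m)$, these bounds give $(1+\bar a)\cN\bar a\ge cm-Cm/L-C$. So the integer $L$ chosen in the proof of Theorem \ref{th1} is bounded in $m$.

\subsubsection*{Part (i)}

Put $\delta=|Q\theta|^2$ and $q_0=q(z,0)$. By (\ref{RP}) and $P(0)DP(0)=P(0)$,
\[
E_\theta q_0\ge T(0)+c\delta-C,\qquad \operatorname{var}_\theta q_0\le C(m+\delta).
\]
By Theorem \ref{th1}(ii), $\cB(\theta)\le E_\theta\{T(0)-q_0\}^+$. If $\delta\le\sqrt m$, this is at most $C\sqrt m$ by the Cauchy--Schwarz inequality, which proves the claim in that case.

Now let $\delta>\sqrt m$. The variable $q_0$ is a sum of squares of independent $N(\mu_j,s_j^2)$ variables. For $t>0$,
\[
\log E_\theta e^{-tq_0}=-\sum_j\Big\{\tfrac12\log(1+2ts_j^2)+\frac{t\mu_j^2}{1+2ts_j^2}\Big\}\le-tE_\theta q_0+\tfrac12t^2\operatorname{var}_\theta q_0 .
\]
Since $x^+\le e^{tx}/t$, we obtain
\[
\cB(\theta)\le t^{-1}\exp\{Ct-ct\delta+Ct^2(m+\delta)\}.
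\]
Take $t=c'\delta/(m+\delta)$ with a small constant $c'$. Then $t\le c'$ and $t^{-1}\le C\sqrt m$, and (i) follows.

\subsubsection*{Part (ii)}

Call the given point $z_0$. Put $x=(z-z_0)/\sqrt m$, $\varsigma(x,a)=S/m$ and $\mathbf v(x,a)=F_a/\sqrt m$. Then
\[
\cN\phi=m\varsigma(x,\phi)+\mathbf v(x,\phi)\cdot\nabla_x\phi .
\]
On $|x|\le1$, $a\ge0$, the derivatives of $\varsigma$ up to order two and those of $\mathbf v$ up to order one are bounded in operator norm, by (\ref{RP}). Condition (\ref{root}) gives $S(z_0,a_0)=0$, so $a_0\le C$ by (\ref{bounds}). Fix a constant $a^*$ that exceeds both $a_0+1$ and $\max_{|x|\le1}\bar a$.

Evaluating at $(0,a_0)$, where $\varsigma_a\ge c$, define
\[
\mathbf b=-\frac{\nabla_x\varsigma}{\varsigma_a},\qquad a_1=-\frac{\mathbf v\cdot\mathbf b}{m\varsigma_a},\qquad \phi_0(x)=a_0+a_1+\mathbf b\cdot x .
\]
Here $a_1=O(m^{-1})$ is the middle term of (\ref{formula}). There is a constant $r\in(0,1]$ such that, for $|x|\le r$, we have $\gamma/2\le\phi_0\le a^*$ and
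\begin{equation}\label{slope}
\int_0^1\varsigma_a\big(x,\phi_0+t(\xi-\phi_0)\big)\,dt\ge c\qquad\text{for all }\xi\in[0,a^*].
\end{equation}
Indeed, the integral is Lipschitz in $(x,\phi_0)$, and at $(0,a_0)$ it is at least $\gamma/(1+a^*)^2$ by (\ref{root}). Taylor's theorem and the definitions of $\mathbf b$ and $a_1$ give
\begin{equation}\label{resid}
|m\varsigma(x,\phi_0)+\mathbf v(x,\phi_0)\cdot\mathbf b|\le Cm(|x|^2+m^{-2}).
\end{equation}

For constants $\Lambda,\Lambda_1\ge1$, put $\eta=|x|^2+\Lambda_1^2/m^2$ and $\phi_\pm=\phi_0\pm\Lambda\eta$. Note that $|x|\le m\eta/\Lambda_1$. Let $\xi\in[0,a^*]$ satisfy $\pm(\xi-\phi_\pm)\ge0$, so that $|\xi-\phi_0|\ge\Lambda\eta$. By (\ref{slope}) and (\ref{resid}),
\begin{align*}
\pm\{m\varsigma(x,\xi)+\mathbf v(x,\xi)\cdot\nabla_x\phi_\pm\}
&\ge(cm-C)|\xi-\phi_0|-Cm\eta-C\Lambda|x|\\
&\ge m\eta\,(c\Lambda/2-C-C\Lambda/\Lambda_1).
\end{align*}
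Choose $\Lambda$ and $\Lambda_1$ so that this is positive and $\Lambda r^2>a^*$. On $|x|=r$ we then have $\phi_+>\bar a$ and $\phi_-<0$. Lemma \ref{lem}(c) and (d) give $\phi_-\le\hat a\le\phi_+$. At $x=0$, this is (\ref{formula}).

\subsubsection*{Part (iii)}

Write $O_*(m^{-k})$ for a random variable whose $L^r$ norm is $O(m^{-k})$ for every finite $r$, uniformly in $i$. The law of $z$ does not depend on $\beta$.

\emph{Step 1: expansion of $\hat a$.} Put $J(a)=\tr\{KP(a)^2\}\asymp m/(1+a)^2$ and $\bar S(a)=(a-A)J(a)$. We have $P(a)VP(a)=P(a)+(A-a)P(a)^2$. With (\ref{RP}), this shows that $ES=\bar S+O(1)$ and $ES_a=\bar S_a+O(1)$ on bounded intervals.

Choose $C_0$ so that $|z|^2\le C_0m$ with probability at least $1-e^{-cm}$. On that event, (\ref{bounds}) provides a constant $a_2>A+1$ such that $S\ge cm/(1+a)$ for $a\ge a_2$. On the same event, $S$ and $S_a$ are $Cm$-Lipschitz in $a$. For each $a$, they are constants plus Gaussian quadratic forms whose matrices have bounded norm. For any fixed $\epsilon>0$, a Chernoff bound on a finite grid therefore gives an event $\mathcal G$, of probability at least $1-Ce^{-cm}$, on which $|z|^2\le C_0m$ and
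\[
\sup_{0\le a\le a_2}\big(|S-\bar S|+|S_a-\bar S_a|\big)\le\epsilon m .
\]
For small $\epsilon$, $S(z,\cdot)$ has a root $a_0$ with $|a_0-A|\le C\epsilon$ on $\mathcal G$. For $a\le a_2$, the quotient
\[
\frac{S(z,a)}{a-a_0}=\int_0^1S_a(z,a_0+t(a-a_0))\,dt
\]
differs from $\bar S(a)/(a-A)=J(a)$ by at most $C\epsilon m$. Together with the bound for $a\ge a_2$, this verifies the hypotheses of (ii) on $\mathcal G$, with a fixed $\gamma$.

From now on, $P$, $J$ and $v$ are evaluated at $A$. Put
\[
\Upsilon=\{z'PKPz-\tr(KP)\}/J=O_*(m^{-1/2}).
\]
Then $S(z,A)=-J\Upsilon+O_*(1)$ and $S_a(z,A)=J+O_*(m^{1/2})$. On $\mathcal G$, (\ref{root}) gives $|a_0-A|\le C|S(z,A)|/m$, and Taylor's theorem gives
\[
0=S(z,A)+S_a(z,A)(a_0-A)+O(m)(a_0-A)^2 .
\]
Off $\mathcal G$ we use $\hat a\le L(1+|z|^2/m)$. With (ii) and A2, we conclude that
\begin{equation}\label{exp}
\hat a-A=\Upsilon+O_*(m^{-1}),\qquad \hat A_i-\hat a=\frac{2v}{A+D_i}+O_*(m^{-3/2}).
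\end{equation}

The matrix $N=V^{-1}-P$ is nonnegative definite, has rank $p$, and has bounded norm. If $e_i$ is the $i$th coordinate vector, then $|Ne_i|^2\le CN_{ii}=O(m^{-1})$ by R1. Expanding powers of $P=V^{-1}-N$ gives
\begin{equation}\label{diag}
(P^l)_{ii}=(A+D_i)^{-l}+O(m^{-1})\quad(l=2,3),\qquad E\Upsilon^2=\frac{2\tr\{(KP)^2\}}{J^2}=v+O(m^{-2}).
\end{equation}

\emph{Step 2: the true MSE.} The error $\hat\theta_i(A)-\theta_i$ is centered normal and uncorrelated with $z$, so it is independent of $z$. With $h(s)=e_i'P(s)z$, this gives the Kackar--Harville decomposition
\[
MSE_i=M_i(A)+D_i^2E\{h(\hat A_i)-h(A)\}^2 .
\]
The third derivative $h^{(3)}(s)$ is centered normal with standard deviation at most $C(1+s)^{-4}$. Hence $\sup_{s\ge0}|h^{(2)}(s)|\le\int_0^\infty|h^{(3)}|=O_*(1)$. By (\ref{exp}),
\[
h(\hat A_i)-h(A)=-\Upsilon\,e_i'P^2z+O_*(m^{-1}).
\]
In terms of a standard normal vector $\xi$, write $\Upsilon=\xi'B\xi-\tr B$ and $e_i'P^2z=\ell'\xi$. Here $\|B\|=O(m^{-1})$ and $|\ell|^2=(P^3)_{ii}$. Then
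\[
E\{\Upsilon^2(\ell'\xi)^2\}=|\ell|^2E\Upsilon^2+8|B\ell|^2=\frac{v}{(A+D_i)^3}+O(m^{-2}),
\]
which proves the first formula of (iii).

\emph{Step 3: the naive estimator.} Put $b_m=E\hat a-A$, which is $O(m^{-1})$ by (\ref{exp}). The first two derivatives of $M_i$ are $D_i^2(P^2)_{ii}$ and $-2D_i^2(P^3)_{ii}$, and its third derivative is bounded on $[0,\infty)$. By (\ref{exp}) and (\ref{diag}),
\[
EM_i(\hat A_i)=M_i(A)+\frac{D_i^2}{(A+D_i)^2}\Big(b_m+\frac{2v}{A+D_i}\Big)-\frac{D_i^2v}{(A+D_i)^3}+O(m^{-3/2}).
\]
Therefore
\begin{equation}\label{last}
EM_i(\hat A_i)-MSE_i=\frac{D_i^2}{(A+D_i)^2}\,b_m+O(m^{-3/2}).
\end{equation}
The weighted sum of the left sides is the average of $\cB(\theta)$ under Level 2. Since $|Q\theta|^2\sim A\chi^2_{m-p}$, part (i) shows that this average is $O(e^{-cm})$. Summing (\ref{last}) with the weights $w_i$ therefore gives $b_m=O(m^{-3/2})$. Substituting back into (\ref{last}) completes the proof. \qed

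\subsection{Proof of Theorem \ref{th4}}

By scaling we may take $\sigma=1$. Put $z=\Pi Y$, $\mu_0=\Pi\mu$ and $s=\hat\sigma$, so that $z=sx$. Put $F(x,a)=2KR(a)x$ and $g=T+q$. The vector $(\Pi_1-\Pi)e$ is independent of $(z,s)$, and $Es^2=1$. For any Borel statistic $a(x)\ge0$, the bias is therefore
\[
\cB=E\{2(z-\mu_0)'KRz-s^2g(x,a)\}.
\]
Let $\phi_n$ be the standard normal density on $\cE$, and put $h(s,x)=s^n\phi_n(sx-\mu_0)$. The density of $x$ is $f(x)=E_sh(s,x)$, where $E_s$ averages over $s$. Differentiating $h$ in $x$ shows that the first term of $\cB$ equals $-\int F\cdot\nabla f$.

The density of $s$ is proportional to $s^{\nu-1}e^{-\nu s^2/2}$. Integration by parts gives $E_s(s^2h)=E_s(h+s\,\partial_sh/\nu)$. Since $s\,\partial_sh=nh+x\cdot\nabla_xh$, we get $E_s(s^2h)=(1+n/\nu)f+x\cdot\nabla f/\nu$. Hence
\[
\cB=-\int(F^*\cdot\nabla f+g^*f)\,dx,\qquad F^*=F+\frac{xg}{\nu},\quad g^*=\Big(1+\frac n\nu\Big)g .
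\]
Because $x\cdot\nabla_xg=2q$, we have $S^*=\dv_xF^*-g^*=T-(1-2/\nu)q$.

Let $\cN^*$ be the operator (\ref{pde}) for $(F^*,g^*)$, and take $\bar a=L(1+x'\Gamma^{-1}x)$. As $a\to\infty$, $aR\to\Gamma^{-1}$ and $a^2R_a\to-\Gamma^{-1}$. Also
\[
x'\Gamma^{-1}K\Gamma^{-1}x\le\lambda\,x'\Gamma^{-1}x,\qquad 0\le x\cdot\nabla\bar a\le2\bar a .
\]
It follows that, at $a=\bar a$ and uniformly in $x$ as $L\to\infty$,
\[
\bar aS^*=\tau+o(1),\qquad \bar aF_a\cdot\nabla\bar a\ge-4\lambda-o(1),\qquad \bar a^2g_a=-\tau+o(1).
\]
Thus $\bar a\,\cN^*\bar a\ge\tau-4\lambda-2\tau/\nu-o(1)$, which is positive for large $L$. Extend $R$ smoothly to $a<0$ as before, and apply Lemma \ref{lem} to $(F^*,g^*)$.

Finally, $F^*(x,\hat a)=O(1+|x|^3)$ and $g^*(x,\hat a)=O(1+|x|^2)$. Since $\nu>2$, we have $Es^{-2}<\infty$. Hence $\int(1+|x|^2)f<\infty$ and
\[
\int(1+|x|^3)|\nabla f|\le E\{(1+|z|^3/s^3)\,s\,|z-\mu_0|\}<\infty .
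\]
Using cutoffs at radius $r$ with gradient $O(1/r)$, we may therefore take $\varphi=f$ in Lemma \ref{lem}(a). This is the stated inequality. \qed

\end{document}
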